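# Spare ranks die hard: Overshooting $k$ in accelerated IHT for matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the input parameter $k$ of accelerated iterative hard thresholding (IHT) can safely be set too large in matrix completion. On the standard Gaussian test model it cannot, even by one unit. Suppose that a fixed fraction $p<1$ of the entries is observed without noise, and that $k$ exceeds the true rank by $\ell$. For every step size at most one and every momentum $|\tau|<1$, the method converges linearly to a wrong completion, which we identify. It is exact outside the $\ell$ rows or columns of largest norm, and it leaves the missing entries of those essentially unfilled. With the customary step size $1/p$ and $p<1/2$, the iterates diverge, and we find the exact rate. For plain IHT, divergence also occurs with $n\log^4 n$ samples, the order at which the correct rank is known to succeed.

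## 1. Introduction

Hard thresholding methods take the number of atoms $k$ as an input, and its true value is rarely known. Khanna and Kyrillidis [1] suggest overshooting it, by reading $k$ off a phase transition plot. They find that this works for sparse regression, and that momentum makes IHT less sensitive to the excess. They note that such plots also exist for low rank, and they apply their accelerated method to matrix completion with a preset rank. This raises a question:

> *What does accelerated IHT do with spare ranks in matrix completion?*

With a spare rank, many matrices fit the data exactly. This does not settle the question, since an algorithm started at zero may still select the right one. Factorized gradient descent with a small initialization does approach the true matrix, whatever the search rank [6]. Under restricted isometry assumptions, a larger $k$ improves the guarantees for IHT [7, 8]. With the exact rank, IHT for matrix completion stays incoherent without regularization [4, 5].

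We show that each spare rank memorizes the observed part of one row or column:

- For steps $\mu\le1$, the missing entries of these rows and columns are never recovered. This holds for every $|\tau|<1$, even if 99% of the matrix is observed. With the exact rank, the same iteration recovers everything (Theorem 1).
- For $\mu=1/p$, plain IHT has a sharp transition at $p=1/2$. It converges to a wrong completion above this value and diverges below it. Positive momentum makes the divergence faster (Theorem 1).
- For $\mu=1/p$ and $\log^4n/n\le p\le n^{-\zeta}$, the error grows by a power of $n$ per iteration (Theorem 2).

Earlier work is discussed in Section 5.

## 2. Problem statement

### 2.1. Low-rank model

Fix integers $r\ge1$ and $\ell\ge0$, and let $k=r+\ell$. Let $X^\star=UV^\top$, where $U,V\in\mathbb R^{n\times r}$ have independent standard normal entries.

A *line* is a row or a column. We write $L\subseteq[n]^2$ for the set of positions covered by the $\ell$ lines of $X^\star$ with the largest Euclidean norms.

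### 2.2. Loss function and optimization criterion

Each position belongs to the observed set $\Omega$ with probability $p$, independently of everything else. For a set of positions $S$, the operator $P_S$ zeroes all entries outside $S$. The problem is

$$\underset{X}{\text{minimize}}\quad f(X)=\tfrac12\|P_\Omega(X-X^\star)\|_F^2\quad\text{subject to}\quad\operatorname{rank}X\le k .$$

The sampling noise and its scale are

$$N=P_\Omega X^\star-pX^\star,\qquad \Lambda=\sqrt{2p(1-p)\,n\log n}.$$

### 2.3. Conventions

We write $\|\cdot\|$ for the operator norm and $\Pi_k$ for a best rank-$k$ approximation. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. For random quantities, $o(\cdot)$ is meant in probability and $O(\cdot)$ is meant w.h.p. Positive constants $c,C$ depend only on the fixed parameters, never on $n$ or the iteration count.

## 3. The accelerated IHT recursion

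For any sequence, write $\tilde x_t=x_t+\tau(x_t-x_{t-1})$. We study

$$X_{-1}=X_0=0,\qquad X_{t+1}=\Pi_k\big(\tilde X_t-\mu\nabla f(\tilde X_t)\big).\tag{1}$$

This is the momentum recursion of [1, 3] with the full gradient. Proposition 1 treats the version that restricts the gradient to an active subspace. We put $M=I-\mu P_\Omega$ and distinguish three regimes.

| Regime | Step size | Momentum | Sampling rate |
|---|---|---|---|
| (a) | $0<\mu\le1$ | $-1<\tau<1$ | $0<p<1$ |
| (b) | $\mu=1/p$ | $0\le\tau<2p-1$ | $1/2<p<1$ |
| (c) | $\mu=1/p$ | $0\le\tau<1$ | $0<p<1/2$ |

The step $\mu=1$ is the reciprocal of the largest Hessian eigenvalue, the rule used for regression in [1]. With $\tau=0$ it gives the rank-constrained form of Hard-Impute [9]. The choice $\mu=1/p$, $\tau=0$ is singular value projection [2, 4].

## 4. Theoretical study

Until Theorem 2, the parameters $p,\mu,\tau$ are fixed and lie in one of the three regimes. We describe the first iterate, and then show that two scalar sequences govern all later ones. The longer proofs are in the appendices. Define

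$$X^\circ=P_{L^c}X^\star,\qquad K=P_LP_\Omega X^\star .$$

**Lemma 1 (First iterate).** *We have $\|X_1-\mu pX^\circ-\mu K\|_F=o(\Lambda)$.*

*Proof ideas:* The noise on a line is proportional to the norm of that line. The largest lines exceed a typical one by a factor of order $\sqrt{\log n}$, so the leading singular vectors of $N$ concentrate on them. Their norms differ from one another only by a relative amount of order $1/\log n$. A Schur complement expansion resolves these gaps (Appendix B).

Define $y_t(m)$ by $y_{-1}=y_0=1$ and $y_{t+1}=m\tilde y_t$. This recursion has the matrix

$$A_m=\begin{bmatrix}m(1+\tau)&-m\tau\\1&0\end{bmatrix}.$$

Set

$$s_t=1-y_t(1-\mu p),\qquad a_t=1-y_t(1-\mu),\qquad b_t=1-\tilde s_t,\qquad \gamma=\sup_{t\ge1}\frac{\mu|b_t|}{|a_{t+1}|}.$$

Let $\omega=1$ in regimes (a) and (b). In regime (c), let

$$\omega=\tfrac12\Big(\xi(1+\tau)+\sqrt{\xi^2(1+\tau)^2+4\xi\tau}\Big),\qquad \xi=\frac1p-1>1.\tag{2}$$

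**Lemma 2 (Scalar dynamics).** *We have $\gamma<1$. There is $\rho\in(|\tau|,1)$ such that, for $t\ge1$,*

$$s_t\ge c,\qquad c\,\omega^t\le|a_t|\le C\omega^t,\qquad |b_t|+\|A_{1-\mu p}^t\|\le C\rho^t,\qquad\|A_1^t\|\le C .$$

*Moreover, $\|A_{1-\mu}^t\|\le C\rho^t$ in regimes (a) and (b), and $\|A_{1-\mu}^t\|\le C\omega^t$ in regime (c). In regime (a), also $\tilde s_t,\tilde a_t\ge c$.*

**Lemma 3 (Iteration invariant).** *Fix $\theta\in(\rho,1)$. There is a deterministic $\eta=\eta_n\to0$ such that w.h.p., for all $t\ge0$,*

$$X_t=s_tX^\circ+a_tK+F_t+G_t,$$

*where $F_t$ is supported on $L^c$, $G_t$ is supported on $L$, and*

$$\|F_t\|_F\le C\eta\theta^t\Lambda,\qquad\|G_t\|_F\le C\eta\omega^t\Lambda,\qquad\|G_{t+1}-M\tilde G_t\|_F\le C\eta\theta^t\Lambda .$$

*Proof ideas:* Changing $X^\circ$ arbitrarily on $L$ keeps the rank at most $k$. After a gradient step, each memorized line contributes a singular value of about $|a_{t+1}|\Lambda$. The noise that competes for its place has norm at most about $\mu|b_t|\Lambda$. Since $\gamma<1$, the projection keeps the memorized lines. Their missing entries receive no gradient, and the corrections made by the projection are summable (Appendix D).

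This leads to the main result.

**Theorem 1.** *The following hold w.h.p.*

1. *In all three regimes, $\|P_{L^c}(X_t-X^\star)\|_F\le C\theta^tn$ for every $t$. In particular, $X_t\to X^\star$ when $k=r$.*

2. *In regimes (a) and (b), $X_t$ converges linearly to a matrix $X_\infty$ that equals $X^\star$ on $\Omega\cup L^c$. On the remaining positions,*
$$\|P_{L\setminus\Omega}X_\infty\|_F^2=o(n\log n),\qquad\text{whereas}\qquad\|P_{L\setminus\Omega}X^\star\|_F^2=\big(2\ell(1-p)+o(1)\big)\,n\log n .$$

3. *In regime (c) with $\ell\ge1$, for every $t\ge1$,*
$$c\,\omega^t\sqrt{n\log n}\le\|X_t-X^\star\|_F\le C\omega^t\sqrt{n\log n}.$$

*Proof.* By Lemma 3,

$$X_t-X^\star=(s_t-1)X^\circ+F_t+(a_t-1)K-P_{L\setminus\Omega}X^\star+G_t.\tag{3}$$

Part 1 follows from $|s_t-1|\le C\rho^t$ and $\|X^\circ\|_F=O(n)$.

Each of the $\ell$ lines has squared norm $(2+o(1))n\log n$ and entries of size $O(\log n)$; see Appendix A. Hoeffding's inequality, conditionally on $X^\star$, gives the stated norm of $P_{L\setminus\Omega}X^\star$. It also gives $\|K\|_F^2=(2\ell p+o(1))n\log n$.

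In regimes (a) and (b), $a_t\to1$ linearly. By the last bound of Lemma 3, the observed entries of $G_t$ follow the stable recursion $A_{1-\mu}$ with a geometrically decaying input. They therefore tend to zero linearly. On the unobserved entries,

$$G_{t+1}-G_t=\tau(G_t-G_{t-1})+O(\eta\theta^t\Lambda)$$

in Frobenius norm. These entries converge linearly to a matrix of norm $O(\eta\Lambda)$, which proves part 2.

In regime (c), $s_t=1$ for $t\ge1$, and $|a_t-1|\asymp\omega^t$ by Appendix C. Restricting (3) to $L\cap\Omega$ gives the lower bound of part 3. The triangle inequality gives the upper bound. ∎

For $\ell\ge1$, the limit in part 2 has zero loss and a relative Frobenius error of order $\sqrt{\log n/n}$, so both measures suggest success. Yet its relative error on the missing entries of the largest lines tends to 100%.

The algorithm of [1] also expands the active atoms and restricts the gradient to them. For matrices, we take this restriction to be a tangent-space projection, and we allow any expansion rule. The first iterate is unaffected, because the first expansion selects the atoms of $\Pi_k(\nabla f(0))$.

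**Proposition 1 (Restricted gradients).** *For $t\ge1$, let $P_t,Q_t$ be any orthogonal projectors whose ranges contain the column and row spaces of $\tilde X_t$, respectively. In (1), replace $\nabla_t=\nabla f(\tilde X_t)$ by $\nabla_t-(I-P_t)\nabla_t(I-Q_t)$. In regime (a) with $\gamma<1/\sqrt2$, Lemma 3 and parts 1 and 2 of Theorem 1 still hold. This covers $\mu=1$, $\tau=1/4$ and every $p\in[0.35,1)$.*

The values $\tau=1/4$ and $p=0.35$ are those used in the experiments of [1].

Finally, we let the sampling rate tend to zero.

**Theorem 2.** *Fix $\ell\ge1$, $\zeta\in(0,1)$ and $|\tau|<1$. Let $\log^4n/n\le p\le n^{-\zeta}$ and $\mu=1/p$. Then $\|X_1-X^\star\|_F=(\sqrt\ell+o(1))\Lambda/p$, and for each fixed $t\ge1$, w.h.p.,*

$$\|X_{t+1}-X^\star\|_F\ge n^{\zeta/2}\,\|X_t-X^\star\|_F .$$

*If $\tau=0$, then w.h.p. this holds for all $t\ge1$ simultaneously.*

## 5. Related work

*Related work on IHT for matrix completion.* Jain, Meka and Dhillon [2] conjectured that singular value projection completes incoherent matrices. Ding and Chen [4] proved this for positive semidefinite matrices. Wang and Wei [5] treated general matrices with fewer samples. In our model, their theorem gives geometric error decay over polynomially many iterations once $p\ge C\log^4n/n$. Both results take $k=r$, and Theorem 2 shows that the guarantee of [5] fails for $k=r+1$. Local rates at the exact rank, without and with momentum, appear in [10, 11].

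*Related work on overestimating $k$.* The guarantees of [7, 8] allow a larger $k$, but need restricted strong convexity over all low-rank matrices. Entry sampling lacks this property, so our results do not conflict with them or with the theory in [1]. Chen and Li [12] study rank mismatch for a regularized factorized objective. Ma and Fattahi [6] prove that unregularized factorized gradient descent, in the positive semidefinite case, reaches an error proportional to its initialization scale for every search rank $k\ge r$. We know of no earlier result that determines the limit of IHT for matrix completion with an overestimated rank, or proves its divergence on random instances.

*Related work on localized singular vectors.* It is well known that lines of large norm can dominate the spectrum of a random matrix [14]. This motivates the trimming step of Keshavan, Montanari and Oh [13]. Other limitations of one-step spectral estimators are studied in [15, 16]. Lemma 1 belongs to this line of work and uses the standard Schur complement method for outlying eigenvalues. Our contribution is to follow the localized components through all later iterations.

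## 6. Overview and future directions

In the Gaussian completion model, one spare rank is enough to make IHT fail. In the regimes we studied, momentum changes the speed of the failure but does not prevent it.

The results have several limits. They are asymptotic, with fixed $r$ and $\ell$, and the separation of scales behind them is only $\sqrt{\log n}$. They do not cover debiasing, or the line search used in the image experiments of [1]. The proof also uses the unequal line norms of the Gaussian model. Whether the iteration creates its own localization on a flat matrix, such as the all-ones matrix, remains open.

## Appendix A. Preliminaries

### A.1. Concentration inequalities

We use three published bounds.

- **Norm bound [17].** Consider a matrix with at most $m\le n$ rows and columns. If its entries are independent, centered, bounded by one and of variance at most $p$, its norm is $O(\sqrt{mp}+\sqrt{\log n})$.
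- **Matrix Bernstein [18].** Let $Z_j$ be independent centered symmetric matrices of dimension $n^{O(1)}$, with $\|Z_j\|\le R$ and $\|\sum\mathbb EZ_j^2\|\le v$. Then $\|\sum Z_j\|=O(\sqrt{v\log n}+R\log n)$.
- **Hanson–Wright [19].** Let $x$ have at most $2n$ independent centered coordinates of sub-Gaussian norm at most $R$. For a fixed matrix $A$, with probability at least $1-2e^{-s}$,
$$|x^\top Ax-\mathbb E\,x^\top Ax|\le CR^2\|A\|(\sqrt{ns}+s).$$

### A.2. Truncated SVD

Let $P,Q$ project onto the column and row spaces of $Y$, and write $P^\perp=I-P$. The tangent projector at $Y$ is $P_{T(Y)}Z=Z-P^\perp ZQ^\perp$. The next lemma is a Wedin-type estimate in the spirit of [20]. It allows a perturbation of the same order as $\sigma_k(Y)$.

**Lemma 4.** *Let $Y$ have rank $k$, and put $\sigma=\sigma_k(Y)$ and $\epsilon=\|P_{T(Y)}\Delta\|_F$. Suppose that $\|\Delta\|\le\gamma'\sigma$ and $\epsilon\le(1-\gamma')\sigma/2$, where $\gamma'<1$. Then*

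$$\|\Pi_k(Y+\Delta)-Y-P_{T(Y)}\Delta\|_F\le C(k,\gamma')\,\epsilon\|\Delta\|/\sigma .$$

*Proof.* Let $Z=Y+\Delta$. Then $\sigma_k(Z)\ge\sigma_k(PZQ)\ge(1+\gamma')\sigma/2$ and $\sigma_{k+1}(Z)\le\|\Delta\|$. Hence $X=\Pi_kZ$ is unique. Write its SVD as $U_1\Sigma V_1^\top$, and put

$$x=\max(\|P^\perp U_1\Sigma\|_F,\|Q^\perp V_1\Sigma\|_F).$$

The identity $P^\perp U_1\Sigma=P^\perp\Delta QV_1+P^\perp\Delta Q^\perp V_1$ and its transposed analogue give $x\le\epsilon+\frac{2\gamma'}{1+\gamma'}x$. Thus $x\le C\epsilon$, and $\|P^\perp U_1\|_F,\|Q^\perp V_1\|_F\le2x/\sigma$.

The matrix $Z-X$ has norm at most $\|\Delta\|$. Its column and row spaces are orthogonal to $U_1$ and $V_1$. Since $\|P(I-U_1U_1^\top)\|_F=\|P^\perp U_1\|_F$, and likewise for $Q$, we get

$$\|P_{T(Y)}(Z-X)\|_F\le4x\|\Delta\|/\sigma,\qquad\|P^\perp XQ^\perp\|_F\le2x^2/\sigma .$$

To finish, use $X-P_{T(Y)}Z=P^\perp XQ^\perp-P_{T(Y)}(Z-X)$ and $\epsilon\le\sqrt{2k}\,\|\Delta\|$. ∎

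### A.3. Heavy and light lines

Index the lines by $i\in[2n]$. Let $w_i\in\mathbb R^r$ be the corresponding row of $U$ or $V$, and put $d_i=p(1-p)n\|w_i\|^2$. Summing over all rows, or over all columns, we have

$$\sum w_iw_i^\top=n\big(I+O(n^{-1/3})\big),\qquad\sum\|w_i\|^2w_iw_i^\top=(r+2)nI+o(n).\tag{4}$$

The $\|w_i\|^2$ are independent $\chi_r^2$ variables. By extreme value theory [21], the $j$-th largest is $(2+o(1))\log n$ for each fixed $j$. Its distance to the next one converges in law to an exponential variable.

Let $i_j$ be the index of the $j$-th largest. Then $d_{i_j}=(1+o(1))\Lambda^2$, and every $o(n)$ quantity is $o(d_{i_j}-d_{i_{j+1}})$. By (4), w.h.p. $L$ consists of the lines $i_1,\dots,i_\ell$. All entries of $X^\star$ are $O(\log n)$.

Call line $i$ *heavy* if $\|w_i\|^2>(\log n)^{1/4}$, and *light* otherwise. Let $J$ be the set of heavy lines. By Markov's inequality, w.h.p.

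$$|J|\le n\delta,\qquad\delta=\exp\big(-(\log n)^{1/4}/5\big).$$

We write $\nu$ for any quantity that is $O(\log^{-q}n)$ for every fixed $q$. Deleting the heavy lines changes the sums in (4) by $\nu n$.

The *dilation* of a matrix $Z$ is $\left[\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right]$, indexed by lines. Split the dilation of $N$ according to $(J,J^c)$:

$$H=\begin{bmatrix}H_J&B^\top\\B&H_0\end{bmatrix}.$$

Given $U,V$, the entries of $B$ are independent, centered, and independent of $H_0$. Let $B_i$ be the column of $B$ for $i\in J$, and let $D=\operatorname{diag}(d_i)_{i\in J}$.

**Lemma 5.** *Suppose that $p\ge\log^4n/n$ and that $p$ is bounded away from one. Then*

$$\|H_0\|=O(\Lambda\log^{-1/4}n),\qquad\|H_J\|\le\nu\Lambda+O(\log^{3/2}n),\qquad B^\top B=D+o(\Lambda^2).$$

*Moreover, $\sigma_j(N)=(1+o(1))\Lambda$ for each fixed $j$, and*

$$\|P_{T(X^\star)}N\|_F=o(\Lambda),\qquad\|\Pi_r(P_\Omega X^\star)-pX^\star\|_F=o(\Lambda).$$

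*Proof.* Condition on $U,V$. The matrix $N$ is the entrywise product $\Xi\circ UV^\top$, where $\Xi_{ij}=\mathbf 1_{(i,j)\in\Omega}-p$. Expanding over the $r$ columns of $U,V$ and applying Cauchy–Schwarz gives

$$\|\Xi\circ UV^\top\|\le\max_i\|U_i\|\,\max_j\|V_j\|\,\|\Xi\|,$$

where $U_i,V_j$ denote rows. The same holds for submatrices. The norm bound of A.1 now gives the estimates for $H_0$ and $H_J$.

Write $B^\top B=\sum_jz_jz_j^\top$ over the independent rows of $B$. By (4), its expectation is $D+\nu\Lambda^2$. By Chernoff's inequality, each row satisfies

$$\|z_j\|^2\le R:=C\log^2n\,(pn\delta+\log n)$$

with probability at least $1-n^{-10}$. Truncating at this level changes the expectation by $o(1)$. Matrix Bernstein applies with $v=O(R\Lambda^2)$. Since $R\log n=o(\Lambda^2)$, the estimate for $B^\top B$ follows.

Consequently $H=H^\flat+o(\Lambda)$, where $H^\flat=\left[\begin{smallmatrix}0&B^\top\\B&0\end{smallmatrix}\right]$. This gives $\sigma_j(N)=\sigma_j(B)+o(\Lambda)=(1+o(1))\Lambda$.

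The projector $P_U$ onto the range of $U$ has diagonal entries $O(\|U_i\|^2/n)$. Hence

$$\mathbb E\|P_UN\|_F^2\le\frac{Cp}{n}\sum_{i,j}\|U_i\|^4\|V_j\|^2=O(np)=o(\Lambda^2).\tag{5}$$

The same holds on the row side, so $\|P_{T(X^\star)}N\|_F=o(\Lambda)$. Finally, apply Lemma 4 at rank $r$ with $Y=pX^\star$ and $\Delta=N$, noting that $\Lambda=o(pn)$. ∎

## Appendix B. Proof of Lemma 1

Here $p$ is fixed, so $\Lambda^2\asymp n\log n$. The case $\ell=0$ is in Lemma 5.

Let $S$ be the dilation of $pX^\star$, and let $P$ project onto its range. Split an orthonormal basis of this range into its heavy rows $O_J$ and its light rows $O_0$. Then $\|O_J\|^2=O(|J|\log n/n)=\nu$.

**Step 1: quadratic forms.** Condition on $U,V,H_0$. For a unit vector $\alpha\in\mathbb R^J$, the coordinates of $B\alpha$ are independent, with sub-Gaussian norm $O(\log n)$. Apply Hanson–Wright with $s=3n\delta$ on a $1/4$-net of size at most $9^{|J|}$. For any symmetric $A$ determined by $U,V,H_0$, this gives

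$$\Big\|B^\top AB-\operatorname{diag}\Big(\sum_j\operatorname{Var}(B_{ji})A_{jj}\Big)_{i\in J}\Big\|\le\nu n\|A\|.\tag{6}$$

The diagonal of $H_0$ is zero. By Hoeffding's inequality and (4), $(H_0^2)_{jj}=d_j+o(n)$ uniformly over light $j$. Put $\chi=(r+2)p(1-p)n$. Taking $A=I,H_0,H_0^2$ in (6) and using (4), we obtain

$$B^\top B=D+o(n),\qquad B^\top H_0B=o(n\Lambda),\qquad B^\top H_0^2B=\chi D+o(n\Lambda^2).\tag{7}$$

Taking $A=H_0^qO_0O_0^\top H_0^q$, which has rank at most $2r$, we also obtain

$$\|O_0^\top H_0^qB\|\le\nu\sqrt n\,\|H_0\|^q\qquad(0\le q\le4).\tag{8}$$

**Step 2: leading eigenvectors of $H$.** For $\lambda\in[\Lambda/2,2\Lambda]$, let

$$R(\lambda)=(\lambda I-H_0)^{-1},\qquad\Sigma(\lambda)=H_J-\lambda I+B^\top R(\lambda)B .$$

Use the expansion $\lambda R=I+H_0/\lambda+H_0^2/\lambda^2+H_0^3R/\lambda^2$. By (7), its last term contributes at most $\|H_0B\|^2\|H_0R\|/\lambda^2=o(n)$ to $\lambda B^\top RB$. Also $\lambda\|H_J\|=o(n)$. Therefore

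$$\lambda\Sigma(\lambda)=(1+\chi/\lambda^2)D-\lambda^2I+o(n).$$

Since $\chi^2/\lambda^2=o(n)$, we have, uniformly in $\lambda$,

$$\frac{\lambda\,\Sigma(\lambda)}{1+\chi/\lambda^2}=D+(\chi-\lambda^2)I+o(n).\tag{9}$$

The block $H_0-\lambda I$ is negative definite, and $\Sigma(\lambda)$ is its Schur complement in $H-\lambda I$. So the number of eigenvalues of $H$ above $\lambda$ equals the number of positive eigenvalues of $\Sigma(\lambda)$. By (9), the leading eigenvalues of $H$ satisfy

$$\lambda_j^2=d_{i_j}+\chi+o(n)\qquad(j\le\ell+1).$$

In particular, every $o(n/\Lambda)$ quantity is negligible compared with their gaps.

For $j\le\ell$, a unit eigenvector has the form $\varphi_j=(\alpha,R(\lambda_j)B\alpha)$ with $\Sigma(\lambda_j)\alpha=0$. By (9), $\|(D-d_{i_j}I)\alpha\|=o(n)\|\alpha\|$. Thus, up to sign, $\alpha/\|\alpha\|$ is within $o(1)$ of the coordinate vector $\mathbf e_{i_j}$. Since $\Lambda R(\lambda_j)=I+o(1)$ and $\|B_{i_j}\|=(1+o(1))\Lambda$,

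$$\varphi_j=\tfrac1{\sqrt2}\big(\mathbf e_{i_j},\,B_{i_j}/\Lambda\big)+o(1).\tag{10}$$

Expanding $R(\lambda_j)$ through the fourth power of $H_0$ and using (8) gives

$$\|P\varphi_j\|\le\nu+O\big((\|H_0\|/\Lambda)^5\big)=O(\log^{-5/4}n).\tag{11}$$

**Step 3: adding the signal.** The pseudoinverse of $S$ satisfies $\|S^+\|=O(1/n)$. Put $\varphi_j'=(I-P)\varphi_j$ and $\psi_j=\varphi_j'-S^+H\varphi_j'$. Then $\psi_j=\varphi_j+o(1)$, and

$$(S+H-\lambda_jI)\psi_j=-(I-P)HP\varphi_j-(H-\lambda_jI)S^+H\varphi_j' .$$

By (11), the right side has norm $O(\Lambda\log^{-5/4}n+\Lambda^2/n)=o(n/\Lambda)$. Hence $S+H$ has an eigenvalue within $o(n/\Lambda)$ of each of $\lambda_1,\dots,\lambda_\ell$.

The matrix $S+H$ also has $r$ positive eigenvalues of order $n$. By Weyl's inequality, its $(k+1)$-st eigenvalue is at most $\lambda_{\ell+1}$. The $\ell$ eigenvalues just found are therefore those numbered $r+1,\dots,k$. The residuals are negligible compared with the gaps, so their eigenvectors are $\varphi_j+o(1)$.

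Now $S+H$ is the dilation of $P_\Omega X^\star$. By (10), the $(r+j)$-th term of the SVD of $P_\Omega X^\star$ equals the restriction of $N$ to line $i_j$, up to $o(\Lambda)$ in Frobenius norm. Crossings of these lines contribute only $O(\log n)$. Together with Lemma 5, this gives

$$\Pi_k(P_\Omega X^\star)=pX^\star+P_LN+o(\Lambda)=pX^\circ+K+o(\Lambda).$$

Multiplying by $\mu$ proves the lemma. ∎

## Appendix C. Proof of Lemma 2

The matrix $A_1$ has the distinct eigenvalues $1$ and $\tau$, so its powers are bounded.

**Regime (a).** For $m\in[0,1)$, the polynomial $z^2-m(1+\tau)z+m\tau$ is positive at $z=\pm1$, and $|m\tau|<1$. Hence $A_m$ has spectral radius below one. This gives the geometric bounds.

For $m\in(0,1)$, put $q_t=m^{-t/2}y_t(m)$. For $t\ge1$, we have $q_{t+1}-\sqrt m\,q_t=\tau(\sqrt m\,q_t-q_{t-1})$. The quantity $W_t=q_t^2-2\sqrt m\,q_tq_{t-1}+q_{t-1}^2$ satisfies $W_1=1-m$ and

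$$W_{t+1}=(1-m)q_t^2+\tau^2(\sqrt m\,q_t-q_{t-1})^2\le W_t .$$

Therefore $|q_t|\le1$. It follows that

$$|y_t|\le m\ \ (t\ge1),\qquad|\tilde y_t|\le m^{(t-1)/2}\ \ (t\ge2),\qquad|\tilde y_1|=|1-(1-m)(1+\tau)|<1.\tag{12}$$

These bounds also hold for $m=0$. They give $s_t\ge\mu p$, $\mu\le a_t\le2$ and $\tilde s_t,\tilde a_t\ge c$. They also give $\gamma\le\sup_{t\ge1}|b_t|<1$.

**Regimes (b) and (c).** Here $A_{1-\mu p}=A_0$ is nilpotent. So $s_t=1$ for $t\ge1$, $b_1=-\tau$, and $b_t=0$ for $t\ge2$. With $\xi=1/p-1$, we have $a_t=1-(-1)^tv_t$, where

$$v_0=1,\qquad v_1=\xi,\qquad v_{t+1}=\xi(1+\tau)v_t+\xi\tau v_{t-1}.$$

In particular, $a_2=\mu(1-\xi(1+\tau))$. Provided no $a_t$ with $t\ge1$ vanishes, $\gamma=\tau/|1-\xi(1+\tau)|$.

In regime (b), $\xi<(1-\tau)/(1+\tau)$. This implies $\xi(1+2\tau)<1$. So $A_{-\xi}$ is stable, $v_t\le\xi(1+2\tau)<1$ for $t\ge1$, and $\gamma<1$.

In regime (c), $v_t\ge\xi>1$ for $t\ge1$, and $\xi(1+\tau)-1>\tau$. Hence $\gamma<1$. The sequence $\omega^t$ solves the same recursion as $v_t$, whose coefficients are nonnegative. Comparison gives $v_t\asymp\omega^t$, and so $|a_t|\asymp\omega^t$. The eigenvalues of $A_{-\xi}$ are $-\omega$ and $\xi\tau/\omega\in[0,\omega)$, which gives the last bound. ∎

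## Appendix D. Proof of Lemma 3

### D.1. Geometry of the memorized lines

Write $N^\circ=P_{L^c}N$. This is a submatrix of $N$ padded with zeros, so $\|N^\circ\|\le(1+o(1))\Lambda$.

**Lemma 6.** *Fix $c_0>0$. There are $h_0>0$ and $\eta=\eta_n\to0$ such that, w.h.p., there exist $k$-dimensional subspaces $\mathcal U,\mathcal V$ with the following properties.*

1. *Let $|s|,|a|\ge c_0$ and $\eta\le h\le h_0$. Let $G$ be supported on $L$, with $\|G\|_F\le h|a|\Lambda$. Then $Y=sX^\circ+aK+G$ has rank $k$, and*
$$\frac1{\sigma_k(Y)}\le\frac{1+Ch}{|a|\Lambda}+\frac Cn .$$
*The projectors onto its column and row spaces are within $Ch$ of $P_{\mathcal U}$ and $P_{\mathcal V}$. These spaces contain the coordinate vectors of the selected rows and columns, respectively.*

2. *The projector $P_TZ=Z-P_{\mathcal U}^\perp ZP_{\mathcal V}^\perp$ commutes with $P_L$. With $P_\circ=P_{L^c}P_T$,*
$$\|P_\circ P_\Omega P_\circ-pP_\circ\|\le\eta,\qquad\|P_\circ N^\circ\|_F\le\eta\Lambda .$$

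*Proof.* Let $\mathcal R$ and $\mathcal C$ be the rows and columns that form $L$. We use the following matrices.

- $I_{\mathcal R}$ and $I_{\mathcal C}$ are the corresponding columns of the identity.
- $U_\circ$ is $U/\sqrt n$ with rows $\mathcal R$ zeroed, and $V_\circ$ is $V/\sqrt n$ with rows $\mathcal C$ zeroed.
- $Q_{\mathcal C}$ is $NI_{\mathcal C}/\Lambda$ with rows $\mathcal R$ zeroed, and $Q_{\mathcal R}$ is $N^\top I_{\mathcal R}/\Lambda$ with rows $\mathcal C$ zeroed.

Let $\mathcal U$ and $\mathcal V$ be the ranges of $[I_{\mathcal R},U_\circ,Q_{\mathcal C}]$ and $[Q_{\mathcal R},V_\circ,I_{\mathcal C}]$. By (4) and Lemma 5, both matrices have Gram matrix $I+o(1)$.

On $L$ we have $K=pX^\star+N$. Absorb the parts of $G/(a\Lambda)$ outside $\mathcal R\times\mathcal C$ into $Q_{\mathcal R}$ and $Q_{\mathcal C}$. This gives matrices $Q'_{\mathcal R},Q'_{\mathcal C}$ within $h$ of the originals, and

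$$Y=[I_{\mathcal R},U_\circ,Q'_{\mathcal C}]\begin{bmatrix}a\Lambda I&ap\sqrt n\,U_{\mathcal R}&a\Lambda\Gamma\\0&snI&ap\sqrt n\,V_{\mathcal C}^\top\\0&0&a\Lambda I\end{bmatrix}[Q'_{\mathcal R},V_\circ,I_{\mathcal C}]^\top .$$

Here $U_{\mathcal R},V_{\mathcal C}$ are the selected rows of $U,V$. The matrix $a\Lambda\Gamma$ is the $\mathcal R\times\mathcal C$ block of $Y$, so $\|\Gamma\|\le h+o(1)$.

Both $\sqrt n\|U_{\mathcal R}\|$ and $\sqrt n\|V_{\mathcal C}\|$ are $O(\Lambda)$. By back substitution, the inverse of the middle factor is

$$(a\Lambda)^{-1}\big(\operatorname{diag}(I,0,I)+O(h)\big)+O(1/n).$$

The outer factors have Gram matrices $I+O(h)$. This proves part 1.

The projector $P_T$ fixes every matrix supported on $L$. On the block $L^c$, it acts as the tangent projector for the ranges of $[U_\circ,Q_{\mathcal C}]$ and $[Q_{\mathcal R},V_\circ]$. Hence it commutes with $P_L$.

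These two ranges depend only on $U,V$ and $\Omega\cap L$. Condition on these, so that $\Omega\cap L^c$ is still an independent Bernoulli sample. Since $|N_{ij}|\le\|U_i\|\|V_j\|$, the projectors onto the two ranges have diagonal entries $O(\|U_i\|^2/n)$ and $O(\|V_j\|^2/n)$. The computation (5) then gives $\|P_\circ N^\circ\|_F=o(\Lambda)$.

We also have $\|P_\circ(\mathbf e_i\mathbf e_j^\top)\|_F^2=O(\log n/n)$. As in [22], matrix Bernstein with $R,v=O(\log n/n)$ gives $\|P_\circ P_\Omega P_\circ-pP_\circ\|=O(\log n/\sqrt n)$. ∎

### D.2. The induction

Enlarge $\eta\to0$ so that, w.h.p., the error in Lemma 1 is at most $\eta\Lambda$, $\|N\|\le(1+\eta)\Lambda$, and $\Lambda/n\le\eta$. The rest of the argument is deterministic. Matrix error terms are measured in Frobenius norm.

Define $F_t=P_{L^c}X_t-s_tX^\circ$ and $G_t=P_LX_t-a_tK$. Both vanish for $t\le0$. Put

$$\mathcal A=(1-\mu p)P_\circ+P_\circ M(I-P_\circ),$$

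so that $\|\mathcal A-P_\circ M\|\le\mu\eta$. Define the residual $R_t$ by

$$F_{t+1}+G_{t+1}=\mathcal A\tilde F_t+M\tilde G_t+R_t .\tag{13}$$

Lemma 1 says that $\|R_0\|_F\le\eta\Lambda$.

**Response to the residuals.** The component $(I-P_\circ)F_{t+1}$ has norm at most $\|R_t\|_F$. The component $P_\circ F_{t+1}$ follows the recursion $A_{1-\mu p}$, with an input bounded by a constant times the norms of $R_t,R_{t-1},R_{t-2}$. Each entry of $G_t$ follows $A_1$ or $A_{1-\mu}$. Lemma 2 therefore gives

$$\|F_t\|_F\le C\sum_{j<t}\rho^{t-j}\|R_j\|_F,\qquad\|G_t\|_F\le C\omega^t\sum_{j<t}\|R_j\|_F .$$

For $t\ge1$, let

$$z_t=\max\Big(\eta,\ \max_{j<t}\theta^{-j}\|R_j\|_F/\Lambda\Big).$$

Then $z_1=\eta$, and

$$\|F_j\|_F\le Cz_t\theta^j\Lambda,\qquad\|G_j\|_F\le Cz_t\omega^j\Lambda\qquad(j\le t).\tag{14}$$

**One step.** We claim that there are constants $z_*,C_0>0$ such that

$$z_t\le z_*\quad\Longrightarrow\quad\|R_t\|_F\le C_0z_t(\rho^t+z_t\theta^t)\Lambda .\tag{15}$$

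The scalar sequences satisfy $s_{t+1}=\tilde s_t+\mu pb_t$ and $a_{t+1}=\tilde a_t+\mu(1-\tilde a_t)$. Hence the matrix projected in (1) is exactly $Y_t+\Delta_t$, where

$$Y_t=s_{t+1}X^\circ+a_{t+1}K+M\tilde G_t,\qquad\Delta_t=\mu b_tN^\circ+M\tilde F_t .$$

By (14) and Lemma 2, Lemma 6 applies to $Y_t$ with $h=Cz_t$. It gives

$$\sigma_k(Y_t)\ge c\Lambda,\qquad\|\Delta_t\|\le C(\rho^t+z_t\theta^t)\Lambda,\qquad\frac{\|\Delta_t\|}{\sigma_k(Y_t)}\le\gamma+Cz_t .\tag{16}$$

The column and row projectors of $Y_t$ differ from $P_{\mathcal U},P_{\mathcal V}$ by matrices of rank at most $2k$ and norm at most $Cz_t$. Thus $\|(P_{T(Y_t)}-P_T)\Delta_t\|_F\le Cz_t\|\Delta_t\|$. Since $\Delta_t$ is supported on $L^c$, part 2 of Lemma 6 yields

$$P_{T(Y_t)}\Delta_t=\mathcal A\tilde F_t+O\big(z_t(\rho^t+z_t\theta^t)\Lambda\big).\tag{17}$$

In particular, this matrix has Frobenius norm at most $Cz_t\Lambda$. For small $z_*$, Lemma 4 applies with $\gamma'=(1+\gamma)/2$ and gives

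$$X_{t+1}=Y_t+P_{T(Y_t)}\Delta_t+O(z_t\|\Delta_t\|).$$

Since $R_t=X_{t+1}-Y_t-\mathcal A\tilde F_t$, the claim (15) follows from (16) and (17).

**All steps.** We may assume $z_*\le1/(2C_0)$. While $z_t\le z_*$, (15) gives

$$z_{t+1}\le z_t\max\big(1,\ C_0(\rho/\theta)^t+\tfrac12\big).$$

Choose a constant $t_0$ with $C_0(\rho/\theta)^{t_0}\le1/2$. For large $n$, induction gives $z_t\le(C_0+1)^{t_0}\eta\le z_*$ for every $t$. The lemma follows from (13) and (14). ∎

## Appendix E. Proof of Proposition 1

Let $\mathcal DZ=(I-P_t)Z(I-Q_t)$. The only change in Appendix D is that $\Delta_t$ becomes $\Delta_t'=\Delta_t+\mu\mathcal D\nabla_t$. It suffices to prove (16) and (17) for $\Delta'_t$, with $\sqrt2\gamma$ in place of $\gamma$.

Write $\tilde X_t=Y'+\tilde F_t$, where $Y'=\tilde s_tX^\circ+\tilde a_tK+\tilde G_t$. Lemmas 2 and 6 give $\sigma_k(Y')\ge c\Lambda$. Since $(I-P_t)Y'=-(I-P_t)\tilde F_t$, the operator $I-P_t$ has norm at most $Cz_t\theta^t$ on the column space of $Y'$. The same holds for $I-Q_t$ on its row space. Part 1 of Lemma 6 now gives

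$$\|\mathcal DP_LZ\|_F\le Cz_t\theta^t\|Z\|_F,\qquad\|P_{T(Y_t)}\mathcal DZ\|_F\le Cz_t\|Z\|\qquad\text{for all }Z.\tag{18}$$

From $\mathcal D\tilde X_t=0$, $\tilde s_t\ge c$ and the first bound in (18), we get $\|\mathcal DX^\circ\|_F\le Cz_t\theta^t\Lambda$. The gradient is

$$\nabla_t=-b_tpX^\circ-b_tN^\circ+P_\Omega\tilde F_t+\big[(\tilde a_t-1)K+P_\Omega\tilde G_t\big].$$

The bracket is supported on $L$ and has Frobenius norm at most $C(\rho^t+z_t)\Lambda$. Therefore

$$\Delta_t'=\Delta_t-\mu b_t\mathcal DN^\circ+\mu\mathcal DP_\Omega\tilde F_t+O\big(z_t(\rho^t+z_t\theta^t)\Lambda\big).$$

The second bound in (18) gives (17) for $\Delta'_t$. The two terms of $N^\circ-\mathcal DN^\circ=P_tN^\circ+(I-P_t)N^\circ Q_t$ have orthogonal ranges, so this matrix has norm at most $\sqrt2\|N^\circ\|$. This gives (16) with $\sqrt2\gamma$.

Finally, let $\mu=1$, $\tau=1/4$ and $m=1-p\le0.65$. Then $a_t=1$ for $t\ge1$. We have $b_1=(5m-1)/4\in[-0.25,0.5625]$ and $|b_2|=m|5b_1-1|/4\le m$. By (12), $|b_t|\le m$ for $t\ge3$. Hence $\gamma\le0.65<1/\sqrt2$. ∎

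## Appendix F. Proof of Theorem 2

Let $E_t=X_t-X^\star$, $e_t=\|E_t\|_F$ and $g_t=\|ME_t\|$. The operator $M=I-P_\Omega/p$ is self-adjoint, and each $E_t$ has rank at most $2k$.

**Step 1: the first error is large on the observed part of one line.** Let $(\sigma_j,u_j,v_j)$ be the singular triples of $P_\Omega X^\star$. For $r<j\le k$, Weyl's inequality gives $\sigma_{j+r}(N)\le\sigma_j\le\sigma_1(N)$. By Lemma 5,

$$\sigma_j=(1+o(1))\Lambda,\qquad pE_1=\sum_{j=r+1}^k\sigma_ju_jv_j^\top+E',\qquad u_j^\top Nv_j=(1+o(1))\Lambda,\tag{19}$$

where $E'=\Pi_r(P_\Omega X^\star)-pX^\star$ has rank at most $2r$ and Frobenius norm $o(\Lambda)$. In particular, $e_1=(\sqrt\ell+o(1))\Lambda/p$.

Fix such a $j$, and split $\psi=(u_j,v_j)/\sqrt2$ into its heavy and light parts $(\alpha,\beta)$. Both $\psi^\top H^\flat\psi$ and $\|H^\flat\|$ equal $(1+o(1))\Lambda$. Hence $H^\flat\psi=\Lambda\psi+o(\Lambda)$. It follows that

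$$B^\top\beta=\Lambda\alpha+o(\Lambda),\qquad D\alpha=\Lambda^2\alpha+o(\Lambda^2),\qquad\|\alpha\|^2=\tfrac12+o(1).$$

Thus all but $o(1)$ of the mass of $\alpha$ lies on $J'=\{i:d_i\ge(1-\zeta/5)\Lambda^2\}$. Since $\mathbb E|J'|=n^{\zeta/5+o(1)}$, w.h.p. $|J'|\le n^{\zeta/4}$.

Let $N^{(i)}$ be the restriction of $N$ to the positions where line $i$ meets a light line. Then

$$\sum_{i\in J'}\langle u_jv_j^\top,N^{(i)}\rangle=2\sum_{i\in J'}\alpha_i(B^\top\beta)_i=(1+o(1))\Lambda .$$

Also $\|\sum_{i\in J'}N^{(i)}\|\le\|B\|$. By (19), $\sum_{i\in J'}\langle pE_1,N^{(i)}\rangle=(\ell+o(1))\Lambda^2$. So some $i\in J'$ satisfies $\langle pE_1,N^{(i)}\rangle\ge\frac12n^{-\zeta/4}\Lambda^2$.

The unobserved part of $N^{(i)}$ has Frobenius norm $O(p\sqrt{n\log n})=O(n^{-\zeta/2}\Lambda)$. The rank-one matrix $Y=P_\Omega N^{(i)}$ therefore satisfies

$$\langle pE_1,Y\rangle\ge\tfrac13n^{-\zeta/4}\Lambda^2,\qquad\|Y\|_F\le(1+o(1))\Lambda,\qquad MY=(1-1/p)Y .$$

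Testing $ME_1$ against $Y$ gives $g_1\ge c\,n^{3\zeta/4}e_1$. Meanwhile $g_0=\|N\|/p=O(e_1)=o(g_1)$.

**Step 2: the amplification persists.** In this step, $c_t$ denotes a positive constant that may depend on $t$. Suppose that $g_t\ge c_tn^{3\zeta/4}e_t$ and $g_{t-1}=o(g_t)$. Put $W=M\tilde E_t$, so that $\|W\|=(1+\tau+o(1))g_t$ and $X_{t+1}=\Pi_k(X^\star+W)$.

Because $k>r$, the matrix $X^\star+\Pi_1W$ is feasible for this projection. Comparing it with $X_{t+1}$ gives

$$e_{t+1}^2+\|W\|^2\le2\langle E_{t+1},W\rangle .\tag{20}$$

The right side is at most $2\sqrt{2k}\,e_{t+1}\|W\|$, so $e_{t+1}\ge c\,g_t$. The left side is at least $2e_{t+1}\|W\|$. Using the self-adjointness of $M$, we get

$$e_{t+1}\|W\|\le\langle E_{t+1},W\rangle\le\sqrt{2k}\,\big((1+\tau)g_{t+1}e_t+|\tau|e_{t+1}g_{t-1}\big).$$

The last term is $o(e_{t+1}\|W\|)$. Therefore

$$\frac{g_{t+1}}{e_{t+1}}\ge\frac{1-o(1)}{\sqrt{2k}}\cdot\frac{g_t}{e_t}.$$

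Together with $e_{t+1}\ge c\,g_t$, this restores both hypotheses at $t+1$. For every fixed $t\ge1$ we conclude that, w.h.p.,

$$e_{t+1}\ge c_tn^{3\zeta/4}e_t\ge n^{\zeta/2}e_t .\tag{21}$$

**Step 3: all iterations when $\tau=0$.** Let $x_t=\|X_t\|_F$ and $Z_0=P_\Omega X^\star/p$. Then $\|Z_0\|_F\le n^2$ and $X_{t+1}=\Pi_k(MX_t+Z_0)$.

For every $Z$, we have $\langle\Pi_kZ,Z\rangle=\|\Pi_kZ\|_F^2$. We also have $\langle Y,Z\rangle\le\|Y\|_F\|\Pi_kZ\|_F$ whenever $\operatorname{rank}Y\le k$. Consequently,

$$x_{t+1}x_{t-1}\ge\langle X_{t-1},MX_t+Z_0\rangle=x_t^2+\langle Z_0,X_{t-1}-X_t\rangle .$$

Dividing by $x_tx_{t-1}$ gives

$$\frac{x_{t+1}}{x_t}\ge\frac{x_t}{x_{t-1}}-n^2\Big(\frac1{x_t}+\frac1{x_{t-1}}\Big).$$

We have $|x_t-e_t|\le\|X^\star\|_F=O(n)$. By (21), there is a fixed $t_0$ such that, w.h.p., $x_{t_0-1}\ge n^3$ and $x_{t_0}/x_{t_0-1}\ge2n^{\zeta/2}+1$.

As long as the successive ratios remain at least two, their total decrease is at most $4n^2/x_{t_0-1}<1$. By induction, $x_{t+1}\ge2n^{\zeta/2}x_t$ for all $t\ge t_0$. Hence $e_{t+1}\ge n^{\zeta/2}e_t$ for these $t$, and (21) covers the finitely many earlier ones. ∎
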